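# Sharp Bounds on the Trace Distance from Tomograms of Single-Mode States with Bounded Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total variation between the tomograms of two continuous-variable states never exceeds their trace distance. We determine, up to constant factors, the best converse for one mode and ideal homodyne detection. Suppose that two states obey a fixed energy bound and that their tomograms are $\eta$-close in total variation at every phase. The largest possible trace distance is then of order $\eta^{1/2}$ for mixed states, $\eta^{4/7}$ for pure states, and $\min\{\eta^{1/2},r^{1/7}\eta^{4/7}\}$ for states of rank at most $r$. If the tomograms are close only on average over the phase, the order is $\eta^{4/9}$ for every rank. We obtain the corresponding laws under a bound on any positive moment of the photon number, and construct states that attain them.

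*Introduction.* A continuous-variable (CV) state is usually observed through its quadratures $\mathbf X_\theta=\mathbf q\cos\theta+\mathbf p\sin\theta$. Their probability density functions (PDFs) $\mathcal W_\rho(x|\theta)$, called tomograms, determine the state $\rho$ [1,2]. This makes state reconstruction a problem in nonparametric statistics [3,4], to which kernel estimates of the tomogram and its characteristic function (CF) have recently been applied [5,6].

To judge such methods, one needs to know what accurate tomograms say about the state. Write $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ and

$$T_\theta=\frac12\int|\mathcal W_\rho(x|\theta)-\mathcal W_\sigma(x|\theta)|\,dx,\qquad T_{\max}=\sup_\theta T_\theta,\qquad T_{\rm av}=\frac1\pi\int_0^\pi T_\theta\,d\theta .$$

Symplectic tomograms give the same distances, because rescaling a quadrature preserves total variation. Markovich, Liu and Tura [5, Theorem 2] show that $T_\theta\le D$ for all states. In the opposite direction, they report an estimate that is not tight and can be infinite. They also observe that a better one requires prior information, such as the Gaussianity assumed in the bounds of Refs. [7,8].

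The closest earlier work concerns data hiding under restricted measurements [9]. Sabapathy and Winter [10] constructed multimode states that are hidden from Gaussian measurements. They also proved energy-dependent converse bounds for the larger class of Wigner-positive measurements. Lami [11] gave a single-mode hiding scheme based on even and odd thermal states. For pure states, the question is one of stability in phase retrieval; related uniqueness and stability problems are studied in Refs. [12–14]. To our knowledge, the optimal converse for homodyne tomograms has not been determined.

In this Letter, we determine it under a moment bound. Let $\mathbf N$ be the photon number of one mode, put $\mathbf H=\mathbf N+1$, and call $\operatorname{tr}(\rho\mathbf H)$ the energy. Fix $s>0$ and $E>1$. For $r\in\{1,2,\dots,\infty\}$, let $\mathcal S_r$ be the set of states of rank at most $r$ with $\operatorname{tr}(\rho\mathbf H^s)\le E^s$. Define

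$$\omega_r(\eta)=\sup\{D(\rho,\sigma):\ \rho,\sigma\in\mathcal S_r,\ T_{\max}\le\eta\},$$

and define $\bar\omega_r(\eta)$ in the same way with $T_{\rm av}$ in place of $T_{\max}$.

**Theorem 1** (Optimal converse). *For all $r$ and $0<\eta\le1$,*

$$\omega_r(\eta)\asymp\min\Big\{\eta^{\frac{s}{s+1}},\ \big(r^{1/4}\eta\big)^{\frac{4s}{4s+3}}\Big\},\tag{1}$$

$$\bar\omega_r(\eta)\asymp\eta^{\frac{4s}{4s+5}}.\tag{2}$$

*Here $\asymp$ means equality up to positive factors depending only on $s$ and $E$.*

For bounded energy ($s=1$), the largest trace distances have the following orders.

| Information on the tomograms | Pure states | Rank at most $r$ | Any rank |
|---|---|---|---|
| $T_{\max}\le\eta$ | $\eta^{4/7}$ | $\min\{\eta^{1/2},r^{1/7}\eta^{4/7}\}$ | $\eta^{1/2}$ |
| $T_{\rm av}\le\eta$ | $\eta^{4/9}$ | $\eta^{4/9}$ | $\eta^{4/9}$ |

Thus purity improves the exponent when every phase is controlled, but gives no improvement for the phase average. We also show that the square-root law needs an energy bound on only one of the states (Theorem 2), and derive the resulting limit on reconstruction from imperfect data (Theorem 3). All proofs are in the Supplemental Material.

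*Upper Bounds on the Trace Distance.* Let $\Pi_J$ project onto $\mathbf H\le J$. Our starting point is that the tomogram of an operator $B=\Pi_JB$ solves a free Schrödinger equation, with $\theta$ as time and a source controlled by $\sqrt J$. We apply Strichartz estimates [15] on phase intervals so short that the source is harmless, a standard device for dispersive equations [16]. This gives

$$\|\Pi_J(\rho-\sigma)\Pi_K\|_2\le C\,J^{1/8}K^{3/8}\,T_{\max},\qquad 1\le J\le K,\tag{3}$$

for arbitrary states. Summing over blocks of photon numbers yields the upper bound in (1), as well as the following result.

**Theorem 2** (Closeness of an arbitrary state to a state of finite energy). *There are absolute constants $c,C>0$ with the following properties. If $\operatorname{tr}(\sigma\mathbf H)\le E$ and $\rho$ is any single-mode state, then*

$$T_{\max}\le D(\rho,\sigma)\le C\sqrt{E\,T_{\max}}.\tag{4}$$

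*For every $E\ge2$ and $0<\eta\le1/E$, some two states of energy at most $E$ have $T_{\max}\le\eta$ and $D\ge c\sqrt{E\eta}$.*

If $\sigma$ is a reconstructed state or a target state, its energy is known. Then (4) requires no assumption about the state in the laboratory.

*Extremal States.* The sharpness of the square-root law can also be seen by diluting the states of Ref. [11] with vacuum. The other exponents need a different construction, which we outline for $s=1$.

Take a squeezed peak of width $M^{-1/2}$ and give it momentum of order $M$. As the phase turns, it crosses the vacuum wave function during an interval of order $1/M$, and stays narrow throughout that interval. Its interference with the vacuum then has $L^1$ norm of order $M^{-1/4}$.

Add this peak to the vacuum with amplitude $\pm1/M$, which keeps the energy bounded. The two resulting states have $D\asymp M^{-1}$ and $T_{\rm av}=O(M^{-9/4})$. This is the exponent $4/9$.

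To hide the sign at every phase, share the same weight among $2M+1$ rotated peaks, as in a rotation-symmetric bosonic code [17]. Only a bounded number of peaks contribute appreciably at any one phase. Hence $T_{\max}=O(M^{-7/4})$, which is the exponent $4/7$. Replacing the vacuum by a second squeezed peak gives the whole dependence on rank in (1).

*Limits of Reconstruction.* Theorem 1 has the following consequence, by the usual modulus-of-continuity argument of robust statistics [18,19].

**Theorem 3** (Accuracy floor). *Let $\rho\in\mathcal S_r$ be unknown and $0<\eta\le1/2$. Constants below depend only on $s$ and $E$.*

*(i) Suppose one is given only PDFs that lie within total variation $\eta$ of the true tomogram at each phase. The best worst-case error in trace distance has order (1). If only the phase average of the total variation is at most $\eta$, it has order (2).*

*(ii) Suppose each homodyne outcome is independently replaced, with probability $\eta$, by a sample from an unknown phase-dependent distribution. Then every estimator has worst-case expected error at least a constant times (1). This holds for any number of copies and any adaptive choice of phases.*

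*Conclusions.* For a single mode with a fixed energy bound, the inequality of Ref. [5] has a power-law converse, and the powers above cannot be improved. To guarantee trace distance $\varepsilon$ from tomogram accuracy alone, one needs accuracy of order $\varepsilon^{7/4}$ at every phase for pure states, $\varepsilon^{2}$ at every phase for mixed states, or $\varepsilon^{9/4}$ on average. These statements concern worst-case errors in the tomograms; they are not sample complexities for uncontaminated data.

Theorem 2 is also sharp in $E$, whereas Theorem 1 treats $E$ as fixed. In particular, for orthogonal pure states of energy at most $E$, with $E$ large, our results place the smallest possible $T_{\max}$ between $cE^{-1/2}$ and $CE^{-3/8}$. We leave its exact order open.

---

# Supplemental Material

## S1. Tomograms of Operators with a Photon Cutoff

### 1.1. Notation and the Parseval Relation

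We write $\|A\|_1$, $\|A\|_2$ and $\|A\|_\infty$ for the trace, Hilbert–Schmidt and operator norms. Function norms carry the letter $L$ and are taken over $(x,\theta)\in\mathbb R\times[0,\pi]$ unless indicated otherwise. Constants implied by $\lesssim$ and $\asymp$ depend only on $s$, except where dependence on $E$ is explicitly allowed.

Let $U_\theta=e^{-i\theta\mathbf N}$. Let $u_\theta(x)$ be the wave function of $U_\theta u$, and $\psi_n$ that of $|n\rangle$. For $A=|u\rangle\langle v|$ put $\mathcal W_A(x|\theta)=u_\theta(x)\overline{v_\theta(x)}$, and extend this linearly to trace-class operators. Then $\mathcal W_{A^\dagger}=\overline{\mathcal W_A}$ and $\mathcal W_A(x|\theta+\pi)=\mathcal W_A(-x|\theta)$.

The CF is $\phi_A(t;\theta)=\int e^{itx}\mathcal W_A\,dx=\operatorname{tr}(Ae^{it\mathbf X_\theta})$. In polar coordinates, the noncommutative Parseval relation [20,5] reads

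$$\operatorname{tr}(AB^\dagger)=\frac1{2\pi}\int_0^\pi\!\!\int_{\mathbb R}|t|\,\phi_A\overline{\phi_B}\,dt\,d\theta.\tag{S1}$$

Fix a smooth, real, even function $\chi$ supported in $1/2\le|t|\le2$, with $\sum_\lambda\chi(t/\lambda)^2=1$ for $t\ne0$. Here and below, $\lambda$ ranges over $2^{\mathbb Z}$. Let $\mathcal W_A^\lambda$ be the function with CF $\chi(t/\lambda)\phi_A$. It is the convolution in $x$ of $\mathcal W_A$ with a kernel whose $L^1$ norm does not depend on $\lambda$.

Let $\langle A,B\rangle_\lambda$ be the right side of (S1) with the factor $\chi(t/\lambda)^2$ inserted, and let $|A|_\lambda^2=\langle A,A\rangle_\lambda$. Then

$$\operatorname{tr}(AB^\dagger)=\sum_\lambda\langle A,B\rangle_\lambda,\qquad\|A\|_2^2=\sum_\lambda|A|_\lambda^2,\qquad\|\mathcal W_A^\lambda\|_{L^2}\asymp\lambda^{-1/2}|A|_\lambda.\tag{S2}$$

On the support of $\chi(t/\lambda)$, the multiplier $|t|$ agrees with the Fourier transform of a function of $L^1$ norm $O(\lambda)$. Plancherel's theorem and Hölder's inequality therefore give

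$$|\langle A,B\rangle_\lambda|\lesssim\lambda\,\|\mathcal W_A^\lambda\|_Z\|\mathcal W_B^\lambda\|_{Z'}\tag{S3}$$

for $(Z,Z')=(L^\infty_\theta L^1_x,\,L^1_\theta L^\infty_x)$ and for $(Z,Z')=(L^{6/5},L^6)$.

### 1.2. The Schrödinger Equation for a Tomogram

Put $\mathcal L=i\partial_\theta-\frac12\partial_x^2$. Both $u_\theta$ and $v_\theta$ solve the oscillator equation, and the potential cancels in $u_\theta\overline{v_\theta}$. Thus

$$\mathcal L(u_\theta\overline{v_\theta})=-\partial_x\big(u_\theta'\,\overline{v_\theta}\big).$$

Since $u_\theta'=iU_\theta(\mathbf p\cos\theta-\mathbf q\sin\theta)u$, every finite Fock matrix $B$ satisfies

$$\mathcal L\mathcal W_B=-i\partial_x\big(\cos\theta\,\mathcal W_{\mathbf pB}-\sin\theta\,\mathcal W_{\mathbf qB}\big),\tag{S4}$$

$$\partial_x\mathcal W_B=i\cos\theta\,\mathcal W_{[\mathbf p,B]}-i\sin\theta\,\mathcal W_{[\mathbf q,B]}.\tag{S5}$$

Say that $B$ has *type* $(J,K)$, where $1\le J\le K$, if $B=\Pi_JB\Pi_K$. The operators $\mathbf q$ and $\mathbf p$ raise the cutoff by at most one, and $\|\mathbf q\Pi_J\|_\infty,\|\mathbf p\Pi_J\|_\infty\le\sqrt{2J}$. Set

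$$m=6+\lceil s\rceil,\qquad\gamma=(1+\lambda/\sqrt K)^{-m}.$$

For $B$ of type $(J,K)$ we have

$$|B|_\lambda\lesssim\gamma\|B\|_2.\tag{S6}$$

For $\lambda\le\sqrt K$ this follows from (S2). For larger $\lambda$, use $\|\mathcal W_B^\lambda\|_{L^2}\lesssim\lambda^{-m}\|\partial_x^m\mathcal W_B^\lambda\|_{L^2}$ and apply (S5) $m$ times. Each commutator costs a factor $O(\sqrt K)$.

The one-dimensional Strichartz estimates [15] state that, on $\mathbb R\times\mathbb R$,

$$\|e^{i\theta\partial_x^2}g_0\|_{L^6}+\|e^{i\theta\partial_x^2}g_0\|_{L^4_\theta L^\infty_x}\le C\|g_0\|_{L^2_x}.$$

By Duhamel's formula and Minkowski's inequality, they imply

$$\|g\|_{L^6}+\|g\|_{L^4_\theta L^\infty_x}\lesssim\|\mathcal Lg\|_{L^1_\theta L^2_x}\tag{S7}$$

on $\mathbb R\times\mathbb R$, for every Schwartz function $g$ compactly supported in $\theta$.

**Lemma 1.** *If $B$ has type $(J,K)$, then*

$$\|\mathcal W_B^\lambda\|_{L^1_\theta L^\infty_x}\lesssim(1+\lambda\sqrt J)^{1/4}\lambda^{-1/2}\gamma\,\|B\|_2,\tag{S8}$$

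$$\|\mathcal W_B^\lambda\|_{L^6}\lesssim(\lambda^{-1}+\sqrt J)^{1/2}\,\|B\|_2,\tag{S9}$$

$$\|\mathcal W_B^\lambda\|_{L^6}\lesssim J^{5/12}(1+\sqrt J/\lambda)^{1/6}\gamma^{1/3}\,\|B\|_\infty.\tag{S10}$$

*Proof.* Write $f=\mathcal W_B^\lambda$ and

$$F=|f|+\lambda^{-1}|\partial_xf|+(\lambda\sqrt J)^{-1}|\mathcal Lf|.$$

The operators $B$, $\mathbf pB/\sqrt J$ and $\mathbf qB/\sqrt J$ have type $(2J,2K)$, and their norms are at most $\sqrt2$ times those of $B$. Hence (S2), (S4) and (S6) give

$$\|F\|_{L^2}\lesssim\lambda^{-1/2}\gamma\|B\|_2.\tag{S11}$$

Since $F(x,\theta+\pi)=F(-x,\theta)$, the same bound holds over $\theta\in[-\pi,2\pi]$.

*Short phase intervals.* Let $\Omega=1+\lambda\sqrt J$, and divide $[0,\pi]$ into equal intervals $S$ of length $\asymp1/\Omega$. Take a smooth cutoff $\zeta(\theta)$ equal to one on $S$ and supported in the tripled interval $S^*$, with $|\zeta'|\lesssim\Omega$. Then $|\mathcal L(\zeta f)|\lesssim\Omega F$ on $S^*$. By (S7) and Cauchy–Schwarz,

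$$\|f\|_{L^6(\mathbb R\times S)}+\|f\|_{L^4_\theta(S)L^\infty_x}\lesssim\Omega^{1/2}\|F\|_{L^2(\mathbb R\times S^*)}.$$

The intervals $S^*$ have bounded overlap, so summing with $\ell^2\subset\ell^6$ and using (S11) gives (S9). Hölder's inequality in $\theta$ also gives

$$\|f\|_{L^2_\theta(S)L^\infty_x}\lesssim\Omega^{1/4}\|F\|_{L^2(\mathbb R\times S^*)}.$$

Summing the squares proves (S8).

*A local bound at fixed phase.* We claim that for every $\theta$ and every interval $I$ of length $J^{-1/2}$,

$$\int_IF^2\,dx\lesssim\sqrt J\,\|B\|_\infty^2.\tag{S12}$$

Apply $|g(y)|^2\le\|g\|_{L^2}\|g'\|_{L^2}$ to vectors in the range of $\Pi_J$ and to their derivatives. By duality,

$$\sum_{n+1\le J}\psi_n(y)^2\lesssim J^{1/2},\qquad\sum_{n+1\le J}\psi_n'(y)^2\lesssim J^{3/2}.\tag{S13}$$

Let $b(y,x)=\langle y|U_\theta BU_\theta^\dagger|x\rangle$, so that $\mathcal W_B(x|\theta)=b(x,x)$. By (S13), for every $y$,

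$$\int|b(y,x)|^2dx\lesssim J^{1/2}\|B\|_\infty^2,\qquad\int|\partial_yb(y,x)|^2dx\lesssim J^{3/2}\|B\|_\infty^2.$$

For $x\in I$, the fundamental theorem of calculus gives

$$|b(x,x)|^2\le\frac2{|I|}\int_I|b(y,x)|^2dy+2|I|\int_I|\partial_yb(y,x)|^2dy.$$

Integrating in $x$ yields $\int_I|\mathcal W_B|^2dx\lesssim\sqrt J\|B\|_\infty^2$. The same bound holds for the tomograms of $\mathbf pB/\sqrt J$ and $\mathbf qB/\sqrt J$. It is uniform over translates of $I$, so it survives convolution with kernels of bounded $L^1$ norm. By (S4), all three terms of $F$ arise from such convolutions. This proves (S12).

*Small rectangles.* Let $\Omega'=J+\lambda\sqrt J$. Tile $\mathbb R\times[0,\pi]$ by equal rectangles $Q$ with sides $J^{-1/2}$ in $x$ and $\asymp1/\Omega'$ in $\theta$. For a smooth cutoff $\zeta$ adapted to $Q$ and supported in its triple $Q^*$,

$$|\mathcal L(\zeta f)|=|\zeta\mathcal Lf+f\mathcal L\zeta-\partial_x\zeta\,\partial_xf|\lesssim\Omega'F.$$

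Thus (S7) gives $\|f\|_{L^6(Q)}^2\lesssim\Omega'\|F\|_{L^2(Q^*)}^2$. Normalize $\|B\|_\infty=1$, so that $\|B\|_2^2\le J$. By (S12) and (S11), respectively,

$$\sup_Q\|f\|_{L^6(Q)}^2\lesssim J^{1/2},\qquad\sum_Q\|f\|_{L^6(Q)}^2\lesssim J^{3/2}(1+\sqrt J/\lambda)\gamma^2.$$

Therefore $\|f\|_{L^6}^6\lesssim J^{5/2}(1+\sqrt J/\lambda)\gamma^2$, which is (S10). ∎

## S2. Upper Bounds on the Trace Distance

### 2.1. Blocks of Photon Numbers

Put $\Delta=\rho-\sigma$. Let $P_0=\Pi_E$ and $P_j=\Pi_{2^jE}-\Pi_{2^{j-1}E}$ for $j\ge1$, and write $\Delta_{jk}=P_j\Delta P_k$. Since $\Delta_{kj}=\Delta_{jk}^\dagger$, it suffices to treat $j\le k$.

The moment bound gives $\operatorname{tr}(\rho P_j)\lesssim2^{-sj}$, and likewise for $\sigma$. Using $\|P_j\rho P_k\|_1\le\|P_j\rho^{1/2}\|_2\|\rho^{1/2}P_k\|_2$, we get

$$\|\Delta_{jk}\|_1\lesssim2^{-s(j+k)/2}.\tag{S14}$$

We will also use an elementary sum. If $\alpha_1,\alpha_2,y>0$ and $t$ ranges over a geometric sequence of ratio two, splitting where the two terms cross gives

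$$\sum_t\min\{t^{-\alpha_1},y\,t^{\alpha_2}\}\le C_{\alpha_1,\alpha_2}\,y^{\alpha_1/(\alpha_1+\alpha_2)}.\tag{S15}$$

### 2.2. Tomograms That Are Close at Every Phase

Assume $T_{\max}\le\eta$, where $0<\eta\le1$. For $B$ of type $(J,K)$, equations (S2), (S3) and (S8) give

$$|\operatorname{tr}(\Delta B^\dagger)|\lesssim\eta\|B\|_2\sum_\lambda\lambda^{1/2}(1+\lambda\sqrt J)^{1/4}\gamma\lesssim\eta\,J^{1/8}K^{3/8}\|B\|_2.$$

By duality this proves (3). No moment bound was used.

*Proof of the upper bound in (1).* The block $\Delta_{jk}$ has rank at most $2^jE$. Hence (3) yields

$$\|\Delta_{jk}\|_1\lesssim E\eta\,2^{-(k-j)/8}\,2^{(j+k)/2}.$$

For fixed $k-j$, combine this with (S14) and apply (S15) to $t=2^{j+k}$. The result is $O\big((E\eta\,2^{-(k-j)/8})^{s/(s+1)}\big)$. Summing over $k-j\ge0$ gives

$$\sum_{j,k}\|\Delta_{jk}\|_1\lesssim(E\eta)^{s/(s+1)}.\tag{S16}$$

Now let both states have rank at most $r<\infty$, and allow constants to depend on $E$. Each block also has rank at most $2r$, so (3) gives

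$$\|\Delta_{jk}\|_1\lesssim\min\{2^j,r\}^{1/2}2^{(j+3k)/8}\eta=r^{1/4}\eta\,\min\{2^j/r,\,r/2^j\}^{1/4}\,2^{3(j+k)/8}.$$

For fixed $j$, apply (S14) and (S15) with $\alpha_1=s/2$ and $\alpha_2=3/8$. The remaining sum over $j$ decays geometrically on both sides of $2^j=r$. It is therefore $O\big((r^{1/4}\eta)^{4s/(4s+3)}\big)$. ∎

*Proof of (4).* The left inequality is Theorem 2 of Ref. [5]. For the right one, take $s=1$, so that all constants are absolute.

We first transfer the tail bound from $\sigma$ to $\rho$. For $0<z<1$, the operator $z^{\mathbf N}$ has CF

$$(1-z)^{-1}\exp\Big(-\frac{t^2(1+z)}{4(1-z)}\Big).$$

Since $|\phi_\Delta|\le2\eta$, equation (S1) gives $|\operatorname{tr}(\Delta z^{\mathbf N})|\le4\eta$. For $z=e^{-1/J}$ we have $1-\Pi_J\le2(1-z^{\mathbf H})\le2\mathbf H/J$. Consequently,

$$\operatorname{tr}[\rho(1-\Pi_J)]\le2E/J+8\eta.$$

Choose an integer $k_*\ge0$ with $2^{-k_*}\le\eta<2^{1-k_*}$, and set $\Pi=\Pi_{2^{k_*}E}$. Then (S14) holds for $j,k\le k_*$, so the proof of (S16) gives $\|\Pi\Delta\Pi\|_1\lesssim\sqrt{E\eta}$. Finally,

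$$\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{\operatorname{tr}[\rho(1-\Pi)]}\lesssim\sqrt\eta,$$

and the same holds for $\sigma$. Since $E\ge1$, this proves (4). ∎

### 2.3. Tomograms That Are Close on Average

*Proof of the upper bound in (2).* Constants may depend on $E$. Assume $T_{\rm av}\le\eta$ and put

$$\Lambda=\eta^{-4/(4s+5)}\ge1,\qquad\delta=\Lambda^{-s}=\eta\Lambda^{5/4},\qquad h_\lambda=|\Delta|_\lambda,\qquad h=\|\Delta\|_2.$$

We must show that $\|\Delta\|_1\lesssim\delta$. Interpolation between $L^1$ and $L^2$ gives $\|\mathcal W_\Delta^\lambda\|_{L^{6/5}}\lesssim\eta^{2/3}(\lambda^{-1/2}h_\lambda)^{1/3}$. Hence, by (S3),

$$|\langle\Delta,B\rangle_\lambda|\lesssim\delta^{2/3}(\lambda/\Lambda)^{5/6}h_\lambda^{1/3}\|\mathcal W_B^\lambda\|_{L^6}.\tag{S17}$$

*Step 1: the Hilbert–Schmidt norm at each frequency.* By (S6) and (S14), for $j\le k$,

$$|\Delta_{jk}|_\lambda=|\Delta_{kj}|_\lambda\lesssim2^{-s(j+k)/2}(1+\lambda2^{-k/2})^{-m}.$$

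Let $J=2^iE$ with $i\ge0$, and let $\Delta'=(1-\Pi_J)\Delta(1-\Pi_J)$. Summing first over $k$, using $m>s$, and then over $j$ gives

$$h_\lambda\lesssim\lambda^{-s},\qquad|\Delta'|_\lambda\lesssim J^{-s/2}\lambda^{-s}.\tag{S18}$$

Write $t=\lambda/\Lambda$. For $t\ge1$, the first bound says that $h_\lambda\lesssim\delta t^{-s}$.

For $t\le1$, choose the least $i\ge0$ for which $J\ge t^{-3}$. Then $J\asymp t^{-3}$ and $\lambda\sqrt J\ge1$. Decompose

$$\Delta=\Delta'+B_1+B_2^\dagger,\qquad B_1=\Pi_J\Delta,\qquad B_2=\Pi_J\Delta(1-\Pi_J).$$

Both $B_1$ and $B_2$ have Hilbert–Schmidt norm at most $h$. The bound (S9) does not depend on $K$. We may therefore apply it, together with (S17), to $B_1\Pi_K$ and to the adjoint of $B_2\Pi_K$, and then let $K\to\infty$. Using (S18) for $\Delta'$, we obtain

$$h_\lambda^2=\langle\Delta,\Delta\rangle_\lambda\lesssim\delta\,t^{s/2}h_\lambda+\delta^{2/3}t^{1/12}h_\lambda^{1/3}h.$$

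It follows that $h_\lambda\lesssim\delta t^{s/2}+\delta^{2/5}t^{1/20}h^{3/5}$.

Summing squares over all $\lambda$ gives $h\lesssim\delta+\delta^{2/5}h^{3/5}$. As $h$ is finite, $h\lesssim\delta$. With $\alpha=\min\{s/2,1/20\}$, we conclude that

$$h_\lambda\lesssim\delta\min\{\lambda/\Lambda,\Lambda/\lambda\}^{\alpha}.\tag{S19}$$

*Step 2: the trace norm.* Fix $j\le k$, and let $J=2^jE$ and $K=2^kE$. By polar decomposition, $\|\Delta_{jk}\|_1=\operatorname{tr}(\Delta B^\dagger)$ for some $B$ of type $(J,K)$ with $\|B\|_\infty\le1$. Put

$$\tau_k=\min\{\sqrt K/\Lambda,\ \Lambda/\sqrt K\}^{\alpha/3},\qquad y=\lambda/\sqrt K.$$

By (S19), $h_\lambda^{1/3}\lesssim\delta^{1/3}\tau_k\max\{y,1/y\}^{1/60}$. Inserting this and (S10) into (S17) gives

$$\|\Delta_{jk}\|_1\lesssim\delta\,\tau_k\Big(\frac{JK}{\Lambda^2}\Big)^{5/12}\sum_\lambda\frac{y^{5/6}(1+1/y)^{1/6}\max\{y,1/y\}^{1/60}}{(1+y)^2}.$$

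The last sum is bounded. Together with (S14), this yields

$$\|\Delta_{jk}\|_1\lesssim\delta\min\{t^{-s/2},\tau_k\,t^{5/12}\},\qquad t=2^{j+k}/\Lambda^2.$$

By (S15), the sum over $j$ is $O(\delta\,\tau_k^{6s/(6s+5)})$. The numbers $\tau_k$ decay geometrically on both sides of $K=\Lambda^2$, so the sum over $k$ is $O(\delta)$. ∎

## S3. Construction of the Extremal States

### 3.1. A Squeezed Vector with an Exact Photon Cutoff

To control the rank exactly, we use a finite substitute for the squeezed vacuum.

**Lemma 2.** *For every integer $J\ge1$ there is a unit vector $\xi^J=\sum_{n=0}^{J-1}c_n|2n\rangle$, with real $c_n$ and $\xi^1=|0\rangle$, such that $\sum_n|c_n|\gtrsim\sqrt J$ and $|\xi^J_\theta(x)|\lesssim J^{1/4}$. Moreover,*

$$|\xi_\theta^J(x)|\lesssim J^{1/4}(1+\sqrt J|x|)^{-4}\qquad\text{if }|x|\ge20\sqrt J\,|\sin\theta|.\tag{S20}$$

*Proof.* Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Let

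$$g=\sum_{n\ge0}\varphi(n/J)\psi_{2n}(0)|2n\rangle,\qquad\xi^J=g/\|g\|.$$

We have $\psi_{2n}(0)^2=\pi^{-1/2}4^{-n}\binom{2n}{n}\asymp(n+1)^{-1/2}$. Thus $\|g\|\asymp J^{1/4}$ and $\sum|c_n|\asymp\sqrt J$. The uniform bound follows from (S13). It also proves (S20) when $y=\sqrt J|x|\le20$.

Suppose $y>20$, and put $\ell=\log y$ and $\kappa=\ell/J$. Mehler's formula states that, for $|z|<1$,

$$G(z,x):=\sum_{n\ge0}z^n\psi_{2n}(0)\psi_{2n}(x)=\frac1{\sqrt{\pi(1-z)}}\exp\Big(-\frac{x^2}2\,\frac{1+z}{1-z}\Big).$$

Comparing Fourier coefficients gives

$$g_\theta(x)=\frac1{2\pi}\int_{-\pi}^\pi V(t)\,G\big(e^{-\kappa+i(t-2\theta)},x\big)\,dt,\qquad V(t)=\sum_{n\in\mathbb Z}\varphi(n/J)e^{n\kappa-int}.$$

Seven summations by parts, together with the trivial bound, show that

$$|V(t)|\lesssim Je^\ell\ell^7(1+J|t|)^{-7}\lesssim Jy^2(1+J|t|)^{-7}.$$

For $z=e^{-\kappa+i\vartheta}$, we have $|1-z|\ge1/(2J)$ and

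$$\Big(\operatorname{Re}\frac{1+z}{1-z}\Big)^{-1}=\tanh\frac\kappa2+\frac{2\sin^2(\vartheta/2)}{\sinh\kappa}\le\frac{\kappa^2+4\sin^2(\vartheta/2)}{2\kappa}.$$

With $\vartheta=t-2\theta$, this gives

$$|G|\le\sqrt J\exp\Big(-\frac{y^2\ell}{\ell^2+(J|t|+2J|\sin\theta|)^2}\Big).$$

We have $\ell\le y/5$, and the hypothesis in (S20) says that $2J|\sin\theta|\le y/10$. Hence $|G|\le\sqrt J\,y^{-12}$ where $J|t|\le y/10$. This part of the integral is $O(\sqrt J\,y^{-10})$. Elsewhere $|G|\le\sqrt J$, and the decay of $V$ gives $O(\sqrt J\,y^{-4})$. Dividing by $\|g\|$ proves (S20). ∎

### 3.2. A Ring of Squeezed Peaks

Let $1\le J\le M$ be integers. For a constant $A_0\ge40$ to be fixed below, set

$$R=A_0M/\sqrt J,\qquad u=\xi^J,\qquad v=e^{iR\mathbf q}\xi^M.$$

Then $|v_\theta(x)|=|\xi^M_\theta(x-R\sin\theta)|$. We claim that, with constants independent of $A_0$,

$$\int|u_\theta v_\theta|\,dx\lesssim\frac{(J/M)^{1/4}}{(1+A_0M|\sin\theta|)^3},\qquad|\langle v|U_\theta v\rangle|\lesssim\frac1{(1+A_0M|\sin\theta|)^3}.\tag{S21}$$

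To see this, let $d=R|\sin\theta|$, so that $d/2\ge20\sqrt M|\sin\theta|$ and $\sqrt J\,d=A_0M|\sin\theta|$. Lemma 2 gives

$$\int|v_\theta|\,dx\lesssim M^{-1/4}(1+M|\sin\theta|),\qquad\int_{|x|<d/2}|v_\theta|\,dx\lesssim M^{-1/4}(1+\sqrt M\,d)^{-3}.$$

On $|x|\ge d/2$, use the first bound together with $|u_\theta|\lesssim J^{1/4}(1+\sqrt J\,d)^{-4}$. On $|x|<d/2$, use the second together with $|u_\theta|\lesssim J^{1/4}$. This proves the first claim.

For the second claim, repeat the argument with $|v_0|=|\xi^M_0|$ in place of $|u_\theta|$. This function obeys (S20), with $M$ in place of $J$, for all $x$. Also $\sqrt M\,d\ge A_0M|\sin\theta|$.

Put $L=2M+1$ and $\theta_k=2\pi k/L$ for $0\le k<L$. Since $L$ is odd, these angles run once through the multiples of $\pi/L$ modulo $\pi$. By (S21),

$$\sum_{k=1}^{L-1}|\langle v|U_{\theta_k}v\rangle|\le CA_0^{-3}\le\tfrac12,\tag{S22}$$

once $A_0$ is a sufficiently large absolute constant. We fix it accordingly.

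**Lemma 3.** *There are probabilities $w_0,\dots,w_{J-1}$ and vectors $f_0,\dots,f_{J-1}$ with the following properties. The $2J$ vectors $|2n\rangle$, $f_n$ are orthonormal, and $\langle f_n|\mathbf H^s|f_n\rangle\lesssim(M^2/J)^s$. The operator $B=\sum_nw_n|2n\rangle\langle f_n|$ satisfies*

$$\sup_\theta\int|\mathcal W_B(x|\theta)|\,dx\lesssim J^{-1/4}M^{-3/4}.$$

*Proof.* The projector onto photon numbers congruent to $l$ modulo $L$ is $\Gamma_l=L^{-1}\sum_ke^{il\theta_k}U_{\theta_k}$. By (S22), $\|\Gamma_lv\|^2\ge1/(2L)$ for every $l$. Consider

$$B_0=\sum_{k=0}^{L-1}e^{-i\theta_k}U_{\theta_k}|u\rangle\langle v|U_{\theta_k}^\dagger=L\sum_{n=0}^{J-1}c_n|2n\rangle\langle\Gamma_{2n+1}v|.$$

Let $f_n=\pm\Gamma_{2n+1}v/\|\Gamma_{2n+1}v\|$, with the sign of $c_n$ (either sign if $c_n=0$). The residues $0,1,\dots,2J-1$ are distinct modulo $L$, which gives orthonormality. Hence

$$\|B_0\|_1=L\sum_n|c_n|\,\|\Gamma_{2n+1}v\|\gtrsim\sqrt{MJ}.$$

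On the other hand, (S21) and the spacing of the angles give

$$\int|\mathcal W_{B_0}(x|\theta)|\,dx\lesssim(J/M)^{1/4}\sum_k\big(1+M|\sin(\theta+\theta_k)|\big)^{-3}\lesssim(J/M)^{1/4}.$$

So $B=B_0/\|B_0\|_1$ has the required form and obeys the required bound.

It remains to bound the moments. Let $p=M+\lceil s\rceil$, and let $\mathbf a$ be the annihilation operator. We have $\mathbf H^p\le\mathbf a^p(\mathbf a^\dagger)^p$ and $e^{-iR\mathbf q}\mathbf a^\dagger e^{iR\mathbf q}=\mathbf a^\dagger-iR/\sqrt2$. Therefore

$$\langle v|\mathbf H^p|v\rangle\le\big(\sqrt{2M+p}+R\big)^{2p}\le(CM^2/J)^p.\tag{S23}$$

Passing from $v$ to $f_n$ costs a factor of at most $2L$, and $(2L)^{1/p}$ is bounded. Since $s\le p$, Jensen's inequality finishes the proof. ∎

### 3.3. Lower Bounds

For $a,b\ge0$ with $a^2+b^2\le1$, put $g_n^\pm=a|2n\rangle\pm bf_n$ and

$$\rho_\pm=(1-a^2-b^2)|0\rangle\langle0|+\sum_{n=0}^{J-1}w_n|g_n^\pm\rangle\langle g_n^\pm|.$$

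These states have rank at most $J+1$. They are pure if $J=1$ and $a^2+b^2=1$. Their difference is $2ab(B+B^\dagger)$, so Lemma 3 gives

$$D=2ab,\qquad T_{\max}\lesssim ab\,J^{-1/4}M^{-3/4},\tag{S24}$$

$$\operatorname{tr}(\rho_\pm\mathbf H^s)\le1+a^2\big[(2J-1)^s-1\big]+Cb^2(M^2/J)^s.\tag{S25}$$

*Proof of the lower bound in (1).* Take $b=\epsilon(M^2/J)^{-s/2}$. Take $a=\epsilon J^{-s/2}$ if $J\ge2$, and $a=\sqrt{1-b^2}$ if $J=1$. For sufficiently small $\epsilon=\epsilon(s,E)>0$, both states obey the moment bound, and

$$D\ge\epsilon^2M^{-s},\qquad T_{\max}\le J^{-1/4}M^{-s-3/4}.$$

Let $r'=\max\{1,r-1\}\ge r/2$, and choose

$$M=\Big\lceil\max\big\{\eta^{-1/(s+1)},\ (r'^{\,1/4}\eta)^{-4/(4s+3)}\big\}\Big\rceil,\qquad J=\min\{M,r'\}.$$

The second entry of the maximum is zero when $r=\infty$. Then $\rho_\pm\in\mathcal S_r$ and $T_{\max}\le\eta$, while $M^{-s}$ has the order stated in (1). ∎

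*Proof of the lower bound in (2).* Take $J=1$, so that $u=|0\rangle$. The vector $v-U_{\theta_1}v$ is orthogonal to $|0\rangle$, and by (S22) its norm is at least one. Let $f$ be its normalization. By (S23) and Jensen's inequality, $\langle f|\mathbf H^s|f\rangle\lesssim M^{2s}$. The vacuum is invariant under $U_\theta$, so integrating (S21) gives

$$\int_0^\pi\!\!\int|\psi_0(x)f_\theta(x)|\,dx\,d\theta\lesssim M^{-5/4}.$$

Consider the pure states $\sqrt{1-b^2}\,|0\rangle\pm bf$ with $b=\epsilon M^{-s}$. For sufficiently small $\epsilon=\epsilon(s,E)>0$, they lie in $\mathcal S_1\subset\mathcal S_r$ and satisfy $D\ge\epsilon M^{-s}$ and $T_{\rm av}\le M^{-s-5/4}$. Choosing $M=\lceil\eta^{-4/(4s+5)}\rceil$ completes the proof of Theorem 1. ∎

*Proof of sharpness in Theorem 2.* Let $s=1$ and $J=M=\lceil\sqrt{E/\eta}\,\rceil$, so that $M\ge E$. Take $a^2=b^2=\epsilon E/M$ with a small absolute constant $\epsilon$. By (S25), the energy is at most $1+C\epsilon E\le E$. By (S24), $T_{\max}\le C\epsilon E/M^2\le\eta$ and $D=2\epsilon E/M\ge\epsilon\sqrt{E\eta}$. ∎

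**Example.** The choice $J=1$ and $a=b=2^{-1/2}$ gives orthogonal pure states with energy $O(M^2)$ and $T_{\max}=O(M^{-3/4})$. Thus, without a constraint on the states, $T_{\max}\to0$ does not force $D\to0$, even for pure states. Together with (4), this example gives the two bounds quoted in the Conclusions.

## S4. Limits of Reconstruction

*Proof of Theorem 3.* For (i), output any state in $\mathcal S_r$ whose tomograms lie within $\eta$ of the given PDFs. Such a state exists, since the true state qualifies. The error is at most $\omega_r(2\eta)$, or $\bar\omega_r(2\eta)$ in the averaged case. Conversely, take the appropriate pair from Sec. 3.3. The tomograms of one member are admissible input for both, so any output has error at least $D/2$ for one of them.

For (ii), take the pair $\rho_\pm$ used for (1). At each phase, the function $(1-\eta)\max\{\mathcal W_{\rho_+},\mathcal W_{\rho_-}\}$ has integral $(1-\eta)(1+T_\theta)\le1$. Complete it to a PDF $P_\theta$ by adding a multiple of a fixed Gaussian density. Then

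$$P_\theta=(1-\eta)\mathcal W_{\rho_\pm}(\cdot|\theta)+\eta\,Q_\theta^\pm$$

for suitable PDFs $Q_\theta^\pm$. With these contaminations, the two states produce the same outcome distribution at every phase. They therefore produce the same distribution of the whole measurement record under any adaptive strategy. By the triangle inequality, the expected error is at least $D(\rho_+,\rho_-)/2$ for one of them. ∎
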